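# Model-Based Nonlinear Periodic Event-Triggered Control: Asymptotically Sharp Bounds on Sampling and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the main theorem of Hertneck, Linsenmayer and Allgöwer on model-based periodic event-triggered control. Under their assumptions on the plant and the Lyapunov function, we give a mechanism that is stabilizing for every predictor and meets their convergence criterion without its time shift. The admissible sampling period is of order $1-\sigma$ instead of $(1-\sigma)^2$, where $\sigma$ is the retained fraction of the continuous-time decay. As $\sigma\to1$, this period is asymptotically optimal among bounds that use only the constants in the assumptions.

For strictly smaller periods and decay functions with a doubling property, we also bound the number of transmissions when the relative prediction error $\varepsilon$ is small. Consider a locally smooth loop with exponential Lyapunov decay rate $\gamma_0$, open-loop spectral abscissa $\ell_0>0$ and an invertible linearization of the sampled closed loop. Its worst-case long-run transmission rate is $(\ell_0+\sigma\gamma_0/2+o(1))/\ln(1/\varepsilon)$. No choice of transmission times achieves a smaller leading constant against worst-case time-varying predictors.

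## I. Introduction

A networked controller should meet its performance specification with few measurements and few messages. Event-triggered control [2] sends a message only when a state dependent test fails. Periodic event-triggered control (PETC) [3] performs the test on a fixed time grid, so the admissible grid size becomes part of the design problem.

For nonlinear systems with a known Lyapunov decay rate, Proskurnikov and Mazo [4] found a sampling period that preserves a fraction $\sigma$ of that rate. For an averaged criterion, it was enlarged by a factor of up to $9/4$ in [5]. Both periods are of order $(1-\sigma)^2$. Related emulation results require a hybrid Lyapunov function [6] or concern exponential stability [7].

Messages can also be saved by running a model at the actuator [8], [9]. For linear plants, such models were combined with event triggering in [10]–[12]. Hertneck, Linsenmayer and Allgöwer [1] developed a nonlinear model-based PETC (MB-PETC) mechanism with a sampled-data predictor. Their Theorem 1 gives asymptotic stability and a time-shifted convergence bound for the period of [5] and any $C^1$ predictor fixing the origin. It does not quantify the benefit of an accurate predictor.

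In this paper, we improve that theorem in two respects.

- **Sampling.** Under the same assumptions, Theorem 1 admits a strictly longer period and arbitrary predictors, and it removes the time shift. Theorem 3 shows that the period is asymptotically optimal in the worst case as $\sigma\to1$.
- **Communication.** Under a doubling condition on the decay function and with a margin in the period, Theorem 2 guarantees inter-transmission times of order at least $\ln(1/\varepsilon)$. The feedback may be discontinuous and the decay need not be exponential. Proposition 2 gives a matching worst-case lower bound on the number of transmissions. Theorem 4 gives one for each individual loop in the smooth exponential class described in the abstract, with time-varying predictors.

The architecture, including the copy of the predictor at the sensor, is that of [1]. Triggering on a performance barrier is due to Ong and Cortés [13], and its use here is suggested in [1, Remark 6]. Margins linear in the sampling period appear, for example, in [14]. Adding a growth rate to a required decay rate is familiar from data-rate theorems [15]. Our contributions are the uniform transmission estimate and the converse results, together with a period that matches them.

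Sections II and III describe the setup and the notion of prediction accuracy. Section IV provides one-step estimates, Section V contains the main results and an example, and Section VI concludes. The longer proofs are collected in the appendix.

*Notation.* The norm $\|\cdot\|$ is Euclidean, $V'$ is the derivative of $V$, and $\mathcal L_fV(x,u)=V'(x)f(x,u)$. A class $\mathcal K$ function is continuous, strictly increasing and zero at zero. We write $\varphi(z)=\int_0^1e^{sz}\,ds=(e^z-1)/z$.

## II. Setup

We first recall the architecture of [1] and state the objective.

### A. Control System

The plant and the controller are
$$\dot x=f(x,u),\qquad u=\kappa(\hat x),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
with $f$ continuous in $x$. The sensor samples $x$ at the times $kh$, $k\in\mathbb N_0$. It transmits at a finite or infinite subsequence $0=\tau_0<\tau_1<\cdots$ of these times. The number of transmissions in $[0,T]$ is $N(T)$.

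The prediction $\hat x$ is constant between samples, and
$$\hat x(kh)=\begin{cases}x(kh)&\text{at a transmission},\\ f_p\big(k,\hat x((k-1)h)\big)&\text{otherwise}.\end{cases}\tag{2}$$
The predictor $f_p:\mathbb N\times\mathbb R^n\to\mathbb R^n$ is an arbitrary map. In [1], it is time-invariant and $C^1$, and it fixes the origin.

### B. PETC Triggering Strategy

The sensor runs a copy of (2), so it knows which input will be applied if it remains silent. Its decision uses a Lyapunov function $V$ on a level set $\mathcal X_c=\{x:V(x)\le c\}$, $c>0$.

**Assumption 1.** The function $V$ is $C^1$. There are $\alpha_1,\alpha_2,\gamma\in\mathcal K$ such that $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and
$$w(x):=-\mathcal L_fV(x,\kappa(x))\ge\gamma(V(x))\qquad\text{for }x\in\mathcal X_c.\tag{3}$$

### C. Convergence Criterion and Control Objective

Fix $\sigma\in(0,1)$ and define the barrier $S$ by
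$$\dot S=-\sigma\gamma(S),\qquad S(0)=V(x_0).\tag{4}$$
We require
$$V(x(t))\le S(t)\qquad\text{for all }t\ge0.\tag{5}$$
This implies the criterion of [1],
$$V(x(t+h))\le S(t)\qquad\text{for all }t\ge0.\tag{6}$$
All our impossibility results apply already to (6). We will use the following comparison result.

**Proposition 1** ([5, Proposition 3])**.** If $0\le y\le S(s)$ and $s,t\ge0$, then $y-t\sigma\gamma(y)\le S(s+t)$.

The objective is to ensure (5) and asymptotic stability of $(x,\hat x)=0$, with $h$ large and $N(T)$ small.

## III. Accuracy of the Sampled-Data Prediction

Let $F(x)$ be the plant state reached from $x$ after time $h$ under the constant input $\kappa(x)$. Section IV shows that $F$ is well defined on $\mathcal X_c$ for the periods we use. We call a predictor *$\varepsilon$-accurate* if
$$\|f_p(k,x)-F(x)\|\le\varepsilon h\|f(x,\kappa(x))\|\qquad\text{for all }k\text{ and }x\in\mathcal X_c.\tag{7}$$
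Thus $\varepsilon$ measures the error relative to the length of one step.

By Lemma 2 below, the Euler predictor $x+hf(x,\kappa(x))$ satisfies (7) with $\varepsilon=\varphi(L_1h)-1=O(h)$. Condition (7) is used only to count transmissions. The mechanism does not know $\varepsilon$.

## IV. PETC Preliminaries

We now state the remaining assumptions of [1] and estimate $V$ over one sampling period.

### A. Assumptions from [1] and [4]

Let $L_1,L_2>0$ and $M>1$.

**Assumption 2.** $\|f(x_1,\kappa(x_3))-f(x_2,\kappa(x_3))\|\le L_1\|x_1-x_2\|$ for $x_1,x_2,x_3\in\mathcal X_c$.

**Assumption 3.** $\|V'(x_1)-V'(x_2)\|\le L_2\|x_1-x_2\|$ for $x_1,x_2\in\mathcal X_c$.

**Assumption 4.** $\|V'(x)\|\,\|f(x,\kappa(x))\|+\|f(x,\kappa(x))\|^2\le Mw(x)$ for $x\in\mathcal X_c$.

Theorem 1 of [1] requires $h$ to be at most
$$h_{\rm old}=\min\Big\{\Big(\frac{3(1-\sigma)}{2\mu_cM}\Big)^2,\ \frac1{1+2L_1}\Big\},\qquad \mu_c=\sqrt e\max\{L_1,\ L_2(1+L_1\sqrt e)\}.\tag{8}$$

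### B. One-Step Estimates

Assumptions 1–4 are in force in this subsection. The first lemma adapts the classical descent inequality to the possibly nonconvex set $\mathcal X_c$.

**Lemma 1.** Let $x\in\mathcal X_c$ and $Q(d)=V(x)+V'(x)d+\frac{L_2}2\|d\|^2$. If $Q(d)<c$ or $x+d\in\mathcal X_c$, then $V(x+d)\le Q(d)$. Moreover, with $G=2L_2(M-1)$,
$$\|V'(x)\|^2\le2L_2V(x),\qquad \|f(x,\kappa(x))\|\le(M-1)\|V'(x)\|,\qquad w(x)\le GV(x).\tag{9}$$

*Proof.* See Appendix A. ∎

In particular, $f(0,\kappa(0))=0$, and $\gamma(s)\le Gs$ on $[0,V(x_0)]$ for $x_0\in\mathcal X_c$. Hence $S(t+s)\ge e^{-\sigma Gs}S(t)>0$ when $x_0\neq0$.

Put $r=\varphi(L_1h)-1$ and
$$\lambda(x,u)=\mathcal L_fV(x,u)+r\|V'(x)\|\,\|f(x,u)\|+\frac{L_2h}2(1+r)^2\|f(x,u)\|^2.\tag{10}$$

**Lemma 2.** Let $x,z\in\mathcal X_c$, $u=\kappa(z)$ and $V(x)+h\lambda(x,u)<c$. The solution $\tilde x$ from $x$ with constant input $u$ exists and is unique on $[0,h]$. On this interval,
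$$\|\tilde x(t)-x-tf(x,u)\|\le tr\|f(x,u)\|,\qquad V(\tilde x(t))\le V(x)+t\lambda(x,u).\tag{11}$$

*Proof.* See Appendix A. ∎

Our bound on the sampling period is
$$h^*(\sigma)=\frac1{2L_1}\ln\Big(1+\frac{4L_1(1-\sigma)}\Lambda\Big),\qquad \Lambda=L_1+(M-1)\max\{L_1,L_2\}.\tag{12}$$
It satisfies $L_1h^*\le\frac12\ln5$ and $Gh^*\le4(1-\sigma)$.

**Lemma 3.** If $h\le h^*(\sigma)$, then $\lambda(x,\kappa(x))\le-\sigma w(x)$ on $\mathcal X_c$. Furthermore, $h^*(\sigma)>h_{\rm old}$.

*Proof.* See Appendix A. ∎

For such $h$, Lemma 2 applies with $z=x$. The trajectory defining $F(x)$ therefore exists and stays in $\mathcal X_{V(x)}$.

## V. Model-Based PETC

This section gives the mechanism and its guarantees, followed by the converse results and an example.

### A. Model-Based Triggering Mechanism

**Algorithm 1** (executed at time $kh$).

1. If $k=0$, transmit $x_0$. Otherwise compute $z=f_p(k,\hat x((k-1)h))$ and continue.
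2. Remain silent if $V(z)\le S(kh)$ and
$$V(x(kh))+t\lambda(x(kh),\kappa(z))\le S(kh+t)\qquad\text{for all }t\in[0,h].\tag{13}$$
3. Otherwise transmit $x(kh)$.

Since $S$ is convex, checking (13) is a scalar convex minimization. The test on $V(z)$ replaces both the timeout and the regularity of $f_p$ required in [1].

**Theorem 1.** Let Assumptions 1–4 hold, $\sigma\in(0,1)$ and $h\le h^*(\sigma)$. For every predictor and every $x_0\in\mathcal X_c$, Algorithm 1 yields a unique solution on $[0,\infty)$, and (5) holds. The origin $(x,\hat x)=0$ is stable and attracts all these solutions.

*Proof.* Suppose that $V(x(kh))\le S(kh)$, as is true for $k=0$. We claim that both tests in step 2 hold with $z$ replaced by $\hat x(kh)$. If the sensor is silent, this is the trigger rule. If it transmits, then $\hat x(kh)=x(kh)$, and the claim follows from Lemma 3, (3) and Proposition 1.

Since $S((k+1)h)<c$, Lemma 2 gives (5) on $[kh,(k+1)h]$, which continues the induction. Thus both $V(x(t))$ and $V(\hat x(t))$ are at most $S(kh)$ on $[kh,(k+1)h)$. Stability and attraction follow from $\alpha_1(\|\cdot\|)\le V$, $S\le\alpha_2(\|x_0\|)$ and $S(t)\to0$. ∎

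**Remark 1.** Theorem 1 can be obtained without computing $S$. Keep a scalar $s_k$, reset it to $V(x(kh))$ at transmissions, and set $s_{k+1}=s_k-h\sigma\gamma(s_k)$. In both tests, replace $S(kh+t)$ by $s_k-t\sigma\gamma(s_k)$. The same induction gives $V(x(kh))\le s_k\le S(kh)$ and (5). The transmission bounds below concern Algorithm 1 as stated.

To count transmissions, we add one condition.

**Assumption 5.** There is $D\ge1$ such that $\gamma(s)\le D\gamma(s/2)$ for $s\in[0,c]$.

This doubling condition holds for all power laws, so it covers exponential and polynomial convergence.

Next, choose $\ell>0$, a symmetric matrix $P\succ0$ and $c'\in(0,c]$ such that
$$(x_1-x_2)^\top P\big(f(x_1,\kappa(x_3))-f(x_2,\kappa(x_3))\big)\le\ell\,(x_1-x_2)^\top P(x_1-x_2)\tag{14}$$
for $x_1,x_2,x_3\in\mathcal X_{c'}$. The choice $(\ell,P,c')=(L_1,I,c)$ is always possible. For $x_0\ne0$, define
$$E(t)=\ell t+\frac12\ln\frac{V(x_0)}{S(t)}.$$
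The first term accounts for the growth of prediction errors, and the second for the shrinking barrier.

**Theorem 2.** Let Assumptions 1–5 and (14) hold, $\sigma<\bar\sigma<1$ and $h\le h^*(\bar\sigma)$. There is $\varepsilon_0\in(0,1]$, depending only on $\sigma,\bar\sigma,L_1,L_2,M,D,\ell$ and the condition number of $P$, with the following property.

Let $0<\varepsilon<\varepsilon_0$, let the predictor be $\varepsilon$-accurate, and let $x_0\in\mathcal X_c\setminus\{0\}$. Successive transmission times of Algorithm 1 with $S(\tau_l)\le c'$ satisfy
$$E(\tau_{l+1})-E(\tau_l)>\ln(\varepsilon_0/\varepsilon).\tag{15}$$
In particular, if $c'=c$, then for all $T$ and $l$,
$$N(T)\le1+\frac{E(T)}{\ln(\varepsilon_0/\varepsilon)},\qquad \tau_{l+1}-\tau_l\ge\frac{\ln(\varepsilon_0/\varepsilon)}{\ell+\sigma G/2}.\tag{16}$$

*Proof.* See Appendix B. ∎

**Remark 2.** The constant $\varepsilon_0$ is independent of $h$. Even the Euler predictor therefore gives inter-transmission times of order at least $\ln(1/h)$ as $h\to0$.

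The mechanism of [1] does not have this property. For $\gamma(s)=\gamma_0s$, it enforces
$$V(x(\tau_{l+1}))\le\big(1-\sigma\gamma_0(\tau_{l+1}-\tau_l)\big)V(x(\tau_l)).$$
Away from the origin, it thus transmits at least once every $1/(\sigma\gamma_0)$ time units, even with an exact predictor.

### B. Optimality of the Bounds

Fix $L_1,L_2,M$ and $\sigma$. We call a period $h$ *inadmissible* if there are a system satisfying Assumptions 1–4 with these constants, a linear time-invariant predictor and an $x_0\in\mathcal X_c$ for which every choice of transmission times violates (6).

**Theorem 3.** Let $h_0=2(1-\sigma)/\Lambda$ and suppose that $\vartheta:=(1-\sigma)/(M-1)\le1/20$. Then $h^*(\sigma)\ge(1-2\vartheta)h_0$, and every $h\ge(1+10\vartheta)h_0$ is inadmissible.

*Proof.* See Appendix C. ∎

Thus (12) is optimal up to a factor that tends to one as $\sigma\to1$ or $M\to\infty$. The next result shows that the leading term of the count in (16) cannot be reduced either.

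**Proposition 2.** Let $0<\ell\le L_1$, $h\le h^*(\sigma)$, $0<\varepsilon\le2/5$ and $g=\min\{G,1/h\}$. Let $\gamma\in\mathcal K$ satisfy $\gamma(s)\le gs$ on $[0,c]$. There is a scalar linear system satisfying Assumptions 1–4 and (14), with a linear time-invariant $\varepsilon$-accurate predictor, such that (6) and $x_0\neq0$ imply
$$N(T)\ge\frac{E(T)}{\ln(\varepsilon_1/\varepsilon)},\qquad \varepsilon_1=2+\frac{4\ell}g,$$
for all $T\in h\mathbb N$ and every choice of transmission times.

*Proof.* See Appendix D. ∎

If $Gh\le1$, which is automatic for $\sigma\ge3/4$, the restriction on $\gamma$ is the one already imposed by (9).

For smooth loops, optimality also holds plant by plant. Fix the system and $h$, and define two rates, taking suprema over all $\varepsilon$-accurate predictors and all $x_0\in\mathcal X_c$:
$$\overline R(\varepsilon)=\sup\ \limsup_{T\to\infty}\frac{N(T)}T\quad\text{under Algorithm 1},\qquad \underline R(\varepsilon)=\sup\ \inf\ \liminf_{T\to\infty}\frac{N(T)}T.$$
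The infimum runs over all choices of transmission times satisfying (6), including those made with full knowledge of the future. By Theorem 1, $\underline R\le\overline R$.

**Theorem 4.** Let Assumptions 1–4 hold with $\gamma(s)=\gamma_0s$, and let $h<h^*(\sigma)$. Suppose that:

- $f$ is $C^1$ near $(0,\kappa(0))$ and $\kappa$ is $C^1$ near $0$;
- the largest real part $\ell_0$ of an eigenvalue of $J=\partial_xf(0,\kappa(0))$ is positive;
- $F'(0)$ is invertible.

Then
$$\lim_{\varepsilon\to0}\underline R(\varepsilon)\ln\frac1\varepsilon=\lim_{\varepsilon\to0}\overline R(\varepsilon)\ln\frac1\varepsilon=\ell_0+\frac{\sigma\gamma_0}2.\tag{17}$$

*Proof.* See Appendix E. ∎

**Remark 3.** Invertibility of $F'(0)$ excludes deadbeat behavior. It is automatic if $h\le h^*(\bar\sigma)$ for some $\bar\sigma>1/2$, because (9), (11) and (12) give
$$\|F(x)-x\|\le h(1+r)(M-1)L_2\|x\|\le2(1-\bar\sigma)\|x\|.$$

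### C. Comparison for the Inverted Pendulum

We evaluate the bounds for the example of [1]:
$$\dot x_1=x_2,\qquad \dot x_2=0.1(\sin x_1-u\cos x_1),\qquad \kappa(x)=\frac{31.6x_1+40.4x_2+\sin x_1}{\cos x_1}.$$
Here $V=1.278x_1^2+0.632x_1x_2+0.404x_2^2$, $c=0.258$ and $\sigma=0.35$. Rounded upward, the constants are $L_1=1.65$, $L_2=2.77$ and $M=11.1$.

The period in [1] is $2.77\cdot10^{-5}$ s. Formula (12) admits $0.0409$ s, which is more than 1400 times longer. No guarantee based only on these constants can reach $0.046$ s, as shown at the end of Appendix C.

The choice $\gamma(s)=s$ is valid, and $\ell_0=\sqrt{0.1}$. For $h=0.025$ s, Theorem 4 and Remark 3 give the worst-case rate $(0.491\ldots+o(1))/\ln(1/\varepsilon)$ per second. With the same $\gamma$, the mechanism of [1] transmits at a rate of at least $0.35$ per second for every predictor.

## VI. Conclusion

Under the assumptions of [1], the worst-case admissible sampling period is asymptotic to $2(1-\sigma)/\Lambda$ as $\sigma\to1$. Under the additional hypotheses of Theorems 2 and 4, the same mechanism turns prediction accuracy into a guaranteed saving of transmissions, with the optimal leading constant.

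We have not determined the exact admissible period for fixed $\sigma$ and $M$. The lower bound for individual plants uses time-varying predictors, whereas the other converse results use linear time-invariant ones. As in [1], disturbances and delays are not considered.

## Appendix

### A. Proofs for Lemmas 1–3

*Lemma 1.* If $Q(d)\ge c$ and $x+d\in\mathcal X_c$, the inequality is trivial. Suppose that $Q(d)<c$. By convexity, $Q(td)<c$ for $t\in(0,1]$. The segment $x+td$ initially stays in $\mathcal X_c$, because either $V(x)<c$ or $V'(x)d<0$. While it stays there, integrating Assumption 3 gives $V(x+td)\le Q(td)<c$. It therefore cannot leave before $t=1$.

Taking $d=-V'(x)^\top/L_2$ and using $V\ge0$ proves the first inequality in (9). Write $p=V'(x)$ and $v=f(x,\kappa(x))$. Since $w\le\|p\|\|v\|$, Assumption 4 gives $\|v\|^2\le(M-1)\|p\|\|v\|$. The other two inequalities follow. ∎

*Lemma 2.* A local solution exists by continuity. It initially stays in $\mathcal X_c$, since either $V(x)<c$ or $\mathcal L_fV(x,u)\le\lambda(x,u)<0$.

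Put $v=f(x,u)$. While the solution is in $\mathcal X_c$, Grönwall's inequality gives $\|\tilde x(t)-x\|\le\|v\|(e^{L_1t}-1)/L_1$. Integrating $\|\dot{\tilde x}-v\|\le L_1\|\tilde x-x\|$ yields the first estimate in (11). Hence, for $0<t\le h$,
$$Q(\tilde x(t)-x)\le V(x)+t\lambda(x,u)<c,$$
and Lemma 1 yields the second estimate. The solution can thus neither leave $\mathcal X_c$ nor become unbounded before time $h$. Assumption 2 gives uniqueness. ∎

*Lemma 3.* The power series of $\varphi$ gives $r\le\frac12L_1h\,\varphi(2L_1h)$. The Cauchy–Schwarz inequality gives $(1+r)^2\le\varphi(2L_1h)$. With $p,v$ as in the proof of Lemma 1, Assumption 4 implies
$$L_1\|p\|\|v\|+L_2\|v\|^2=L_1w+L_1(\|p\|\|v\|-w)+L_2\|v\|^2\le\Lambda w.$$
Therefore
$$\lambda(x,\kappa(x))\le-\big(1-\tfrac12\Lambda h\varphi(2L_1h)\big)w.$$
The function $\frac12\Lambda h\varphi(2L_1h)$ is increasing in $h$ and equals $1-\sigma$ at $h^*(\sigma)$. This proves the first claim.

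At $h=h_{\rm old}$ we have $h<1$ and $2L_1h<1$. Since $\Lambda\le\mu_cM/\sqrt e$, the same function is at most $\frac{3(e-1)}{4\sqrt e}(1-\sigma)\sqrt h<1-\sigma$ there. ∎

### B. Proof for Theorem 2

The margin below the barrier can be arbitrarily small relative to $S$. We show that the effect of the prediction error is then correspondingly small. Throughout, $C$ denotes positive constants with only the dependencies allowed for $\varepsilon_0$. Note that $h\le1/L_1$ and $r\le1$.

Shift time so that $\tau_l=0$, and write $S_j=S(jh)$. Then $V(x(0))\le S_0\le c'$. Suppose that no transmission occurs at steps $1,\dots,k-1$ and that
$$\Theta:=\varepsilon e^{\ell kh}\sqrt{S_0/S_k}\le\varepsilon_0.$$
To prove (15), it suffices to show that none occurs at step $k$.

Let $z_0=x(0),z_1,\dots,z_k$ be the successive predictions. Put
$$p_j=V'(z_j),\qquad v_j=f(z_j,\kappa(z_j)),\qquad w_j=w(z_j),\qquad W=h\sum_{j<k}w_j,$$
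and let $\sigma'=(\sigma+\bar\sigma)/2$ and $\theta=\sigma'/\sigma>1$.

*Step 1: the prediction decays faster than the barrier.* If $z_j\in\mathcal X_c$, then (7) and (11) give
$$\|z_{j+1}-z_j-hv_j\|\le h(r+\varepsilon)\|v_j\|.$$
For small $\varepsilon_0$, Lemma 1, Lemma 3 with $\bar\sigma$, and Assumption 4 therefore yield inductively
$$V(z_{j+1})\le V(z_j)-h(\bar\sigma-C\varepsilon)w_j\le V(z_j)-h\sigma'w_j.\tag{18}$$

Fix $t\in[0,h]$, and put $s=kh+t$ and $y=V(z_k)-t\sigma'w_k$. Repeated use of Proposition 1 gives $y\le S(\theta s)$. In particular, $V(z_k)\le S_k$, so the first test of Algorithm 1 is passed. Summing (18) gives $\sigma'W\le S_0-y$ and $\sigma'W\le S_0$.

*Step 2: the margin.* We claim that
$$S(s)-y\ge C^{-1}\min\{S_k,W\}.\tag{19}$$
If $y\le S(s)/2$, this follows from $S(s)\ge e^{-Gh}S_k$.

Otherwise $y>0$, so $y=S(s')$ for some $s'\ge\theta s$. By (4) and Assumption 5,
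$$s'=\int_y^{S_0}\frac{dq}{\sigma\gamma(q)}\ge\frac{\min\{y,S_0-y\}}{\sigma D\gamma(y)}.$$
Consequently,
$$S(s)-y\ge\sigma\gamma(y)(s'-s)\ge\frac{1-1/\theta}D\min\{y,S_0-y\}.$$
Since $y>e^{-Gh}S_k/2$ and $S_0-y\ge\sigma'W$, this proves (19).

*Step 3: the prediction error.* During step $j$, the true trajectory and the trajectory defining $F(z_j)$ have the same input. Both stay in $\mathcal X_{c'}$. By (14), their distance in the $P$-norm grows by a factor of at most $e^{\ell h}$. Thus (7) gives
$$d:=\|x(kh)-z_k\|\le C\varepsilon e^{\ell kh}B,\qquad B=h\sum_{j<k}e^{-\ell(j+1)h}\|v_j\|.$$
By Cauchy–Schwarz and Assumption 4, $B^2\le MW/(2\ell)$. It follows that $d^2\le C\Theta^2W$. Using $W\le S_0/\sigma'$ instead gives $d^2\le C\Theta^2S_k$, and then $\|p_k\|d\le C\Theta S_k$ by (9).

We also need to bound $\|p_k\|d$ in terms of $W$. Since $\|z_{j+1}-z_j\|\le3h\|v_j\|$, Assumptions 3 and 4 imply
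$$\|p_{j+1}\|^2\le\|p_j\|^2+6L_2h\|p_j\|\|v_j\|+9L_2^2h^2\|v_j\|^2\le\|p_j\|^2+Chw_j.$$
Hence $\|p_k\|\le\|p_j\|+C\sqrt W$ for every $j<k$, and
$$\|p_k\|B\le h\sum_{j<k}\|p_j\|\|v_j\|+C\sqrt W\,B\le CW.$$
Combining these estimates with $\Theta\le1$, we obtain
$$\|p_k\|d+d^2\le C\Theta\min\{S_k,W\}.\tag{20}$$

*Step 4: the trigger test.* Lemma 1 gives $V(x(kh))\le V(z_k)+\|p_k\|d+L_2d^2/2$. With the input $\kappa(z_k)$ fixed, replacing $z_k$ by $x(kh)$ changes $V'$ by at most $L_2d$ and $f$ by at most $L_1d$. Since $\|v_k\|\le(M-1)\|p_k\|$, it changes $\lambda$ by at most $C(\|p_k\|d+d^2)$. By Lemma 3 and (20),
$$V(x(kh))+t\lambda(x(kh),\kappa(z_k))\le y+C\Theta\min\{S_k,W\}.$$
For small $\varepsilon_0$, the right side is at most $S(s)$ by (19). Thus (13) holds, which proves (15).

Summing (15) gives the first bound in (16). The second follows from $\dot E\le\ell+\sigma G/2$. ∎

### C. Proof for Theorem 3

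We first give a test for inadmissibility.

**Lemma 4.** Let $a>1$, $b>0$ and $a+b\le M$. Let $\omega,\eta\in\mathbb C$ satisfy $|\omega|=1$, $\operatorname{Re}\omega=-1/a$ and $|\eta|\le L_1$. Put
$$\beta=\frac{2L_2b}{a^2},\qquad q=1+\frac{L_2b}a\,\omega h\varphi(\eta h),\qquad \rho=|q|^2.$$
If
$$\rho>1-\sigma\beta h\qquad\text{and}\qquad\rho\ge a^{-2},\tag{21}$$
then every period $h'\ge h$ is inadmissible.

*Proof.* Replacing $(h,b,\eta)$ by $(h',bh/h',\eta h/h')$ preserves the hypotheses, so it suffices to treat $h$. Identify $\mathbb R^2$ with $\mathbb C$, and take
$$f(x,u)=\eta x+u,\qquad V(x)=\tfrac{L_2}2|x|^2,\qquad f_p(k,x)=qx,\qquad V(x_0)=c.$$

Consider any $\gamma\in\mathcal K$ with $\beta s\le\gamma(s)\le a^2\beta s$. For $s>0$, set $a_s=a\sqrt{\beta s/\gamma(s)}\in[1,a]$. Let $\omega_s$ be the unit complex number with real part $-1/a_s$ on the same side of the real axis as $\omega$. Define the continuous feedback
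$$\kappa(x)=\Big(\frac{L_2b}{a_s}\omega_s-\eta\Big)x\quad\text{with }s=V(x),\qquad \kappa(0)=0.$$
Direct calculation gives
$$w=\gamma(V),\qquad \|V'\|\,\|f(x,\kappa(x))\|=a_sw,\qquad \|f(x,\kappa(x))\|^2=bw.$$
Hence Assumptions 1–4 hold. Also, $F(x)=qx$ on every level where $\gamma(s)=\beta s$. If all levels $\rho^jc$ have this property, then
$$x(jh)=\hat x(jh)=q^jx_0,\qquad V(x(jh))=\rho^jc,$$
whatever the transmission times are.

If $\rho\ge1$, take $\gamma(s)=\beta s$. The state does not converge, so (6) fails.

If $\rho<1$, choose $m\in\mathbb N$ and set
$$\gamma(s)=\beta c\Big[1-(1-\rho)\Big(\frac{c-s}{c-\rho c}\Big)^m\Big]\qquad\text{on }[\rho c,c].$$
Extend this function by $\gamma(\rho s)=\rho\gamma(s)$. It belongs to $\mathcal K$, equals $\beta s$ at the levels $\rho^jc$, and satisfies $\beta s\le\gamma(s)\le\beta s/\rho\le a^2\beta s$.

The barrier passes from each level $\rho^jc$ to the next in the same time
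$$T_m=\int_{\rho c}^c\frac{ds}{\sigma\gamma(s)}\ \longrightarrow\ \frac{1-\rho}{\sigma\beta}<h\qquad(m\to\infty).$$
Fix $m$ with $T_m<h$. For large $j$, we have $V(x(jh))=S(jT_m)>S(jh-h)$, so (6) fails. ∎

We now prove the theorem. Since $L_1h_0\le2\vartheta$,
$$h^*(\sigma)=\frac{\ln(1+2L_1h_0)}{2L_1}\ge h_0(1-L_1h_0)\ge(1-2\vartheta)h_0.$$

For the converse, let $h=(1+10\vartheta)h_0$. Then $\tau:=L_1h\le3\vartheta\le0.15$ and $\Lambda h\le3(1-\sigma)$. Choose
$$a=\begin{cases}1+3(1-\sigma),&L_2>L_1,\\ M-3(1-\sigma),&L_2\le L_1,\end{cases}\qquad b=M-a,\qquad \eta=L_1\bar\omega,$$
with $\omega$ as in Lemma 4. In both cases $a\ge1+3(1-\sigma)$, $b>0$ and $L_1a+L_2b\ge(1-3\vartheta)\Lambda$.

Expanding $|q|^2$ gives $\rho=1+\beta h\psi$, where
$$\psi=a\operatorname{Re}\big(\omega\varphi(\tau\bar\omega)\big)+\tfrac12L_2bh\,|\varphi(\tau\bar\omega)|^2.$$
Because $|\varphi(z)-1-z/2|\le|z|^2/4$ for $|z|\le1$,
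$$\psi+1\ge\tfrac h2(L_1a+L_2b)\big(1-\tau-\tfrac12\tau^2\big)\ge(1-\sigma)(1+10\vartheta)(1-6.3\vartheta)>1-\sigma.$$
Therefore
$$\rho>1-\sigma\beta h\ge1-6(1-\sigma)/a^2\ge a^{-2},$$
and Lemma 4 applies. ∎

For the constants of Section V-C, take $h=0.046$, $a=\sqrt2$, $b=11.1-\sqrt2$, $\omega=-(1+i)/\sqrt2$ and $\eta=1.65i$. Then $\rho\approx0.575$ and $1-\sigma\beta h\approx0.568$, so (21) holds.

### D. Proof for Proposition 2

Put $m=g/2$ and take
$$\dot x=\ell x+u,\qquad \kappa(x)=-(\ell+m)x,\qquad V=L_2x^2/2.$$
Then $w=gV$ and $1+m/L_2\le M$, so Assumptions 1–4 and (14) hold.

The exact step is $F(x)=(1-mh\varphi(\ell h))x$. The predictor $f_p(k,x)=qx$ with $q=1-mh(\varphi(\ell h)+\varepsilon)$ is $\varepsilon$-accurate. We have $q>0$, because $mh\le1/2$ and $\varphi(\ell h)<1.54$.

Solving the linear recursion shows that an interval of $j$ steps, with a transmission only at its start, multiplies the state by
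$$\zeta e^{\ell jh}+(1-\zeta)q^j,\qquad \zeta=\frac{\varepsilon m}{(\ell+m)\varphi(\ell h)+\varepsilon m}\in[\varepsilon/\varepsilon_1,1).$$
Both terms are positive. Hence, for $T\in h\mathbb N$,
$$|x(T+h)|\ge(\varepsilon/\varepsilon_1)^{N(T)}e^{\ell T}|x_0|.$$
Criterion (6) requires $|x(T+h)|\le|x_0|\sqrt{S(T)/V(x_0)}$. Taking logarithms proves the claim. ∎

### E. Proof for Theorem 4

Fix $\delta\in(0,\ell_0/2)$ and $\bar\sigma\in(\sigma,1)$ with $h\le h^*(\bar\sigma)$. In this proof, constants may depend on the system, $\sigma$, $h$ and $\delta$, but not on $\varepsilon$.

*Upper bound.* Put $\ell=\ell_0+\delta$ and choose $P\succ0$ with $PJ+J^\top P\prec2\ell P$. By continuity, (14) holds for small $c'$. Assumption 5 holds with $D=2$, and $E(t)=(\ell+\sigma\gamma_0/2)t$. Since eventually $S\le c'$, (15) gives, for small $\varepsilon$,
$$\overline R(\varepsilon)\le\frac{\ell_0+\delta+\sigma\gamma_0/2}{\ln(\varepsilon_0/\varepsilon)}.$$

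For the lower bound, we must exclude schedules that exploit a cancellation between the prediction and its error. We use a random predictor and the standard invariant cone argument from hyperbolic dynamics.

*Step 1: the predictor.* Lemmas 1–3 give $V(F(x))\le(1-h\sigma\gamma_0)V(x)$ and $\|F(x)-x\|\le C\sqrt{V(x)}$. Summing along the orbit, which converges to zero, yields $\|x\|\le C\sqrt{V(x)}$. Lemma 1 at the origin gives $V(x)\le L_2\|x\|^2/2$.

The iterates of $F$ therefore decay exponentially, relative to $\|x\|$, and $F_0=F'(0)$ has spectral radius below one. Also, for some $c_0>0$ and all $x\in\mathcal X_c\setminus\{0\}$,
$$\|f(x,\kappa(x))\|\ge w(x)/\|V'(x)\|\ge c_0\|x\|.$$

Let $A=e^{hJ}$, and let $Z$ be its real spectral subspace for the eigenvalues of modulus $e^{\ell_0h}$. Choose a unit vector $\xi\in Z$ and define
$$f_p(k,z)=F(z)+\varepsilon hc_0\|z\|\chi_k\xi\qquad(z\in\mathcal X_c),$$
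where the $\chi_k$ are independent and uniform on $[0,1]$. Every realization is $\varepsilon$-accurate. By (18), it does not increase $V$ when $\varepsilon$ is small.

*Step 2: sensitivity to the first error.* In the coordinates $(x-z,z)$, a step without transmission is the linear map $\mathcal A=\operatorname{diag}(A,F_0)$ plus a remainder vanishing at zero. For $x,z$ in a ball $U$ about zero, the remainder has Lipschitz constant at most $\varrho$. We can make $\varrho$ arbitrarily small by shrinking $U$ and $\varepsilon$.

Split $\mathbb R^{2n}$ into $Z\times\{0\}$ and the complementary spectral subspace of $\mathcal A$. Choose norms on these subspaces in which $\mathcal A$ multiplies lengths by at least $\nu_1$ and at most $\nu_2$, respectively, with
$$\nu_1>\max\{\nu_2,\ e^{(\ell_0-\delta)h}\}.$$
Rescale the second norm so that $(-\xi,\xi)$ lies in the cone $|\Delta_2|\le|\Delta_1|$, and measure $\varrho$ in the maximum of the two norms. If the difference of two trajectories in $U\times U$ lies in this cone, its successor satisfies
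$$|\Delta_1^+|\ge(\nu_1-\varrho)|\Delta_1|,\qquad |\Delta_2^+|\le(\nu_2+\varrho)|\Delta_1|.$$
For small $\varrho$, the cone is thus invariant and $|\Delta_1|$ grows by at least $e^{(\ell_0-\delta)h}$ per step.

Consider an interval of $j$ steps starting with the transmission of $\bar x\ne0$. Compare two trajectories in $U\times U$ that differ only in the first random variable of this interval, by $\Delta\chi$. After one step, their difference is $\varepsilon hc_0\|\bar x\|\Delta\chi\,(-\xi,\xi)$, which lies in the cone.

The difference of the predictions stays below a constant multiple of this initial size. Indeed, the prediction evolves independently of $x$, by a small Lipschitz perturbation of the stable matrix $F_0$. Since $x=(x-z)+z$, there is $j_0$ such that the final plant states satisfy
$$\|\Delta x\|\ge C^{-1}\varepsilon e^{(\ell_0-\delta)jh}\|\bar x\|\,|\Delta\chi|\qquad\text{for }j\ge j_0.\tag{22}$$

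The same $j_0$ works when $\varrho$ is reduced further. For $j<j_0$, the final state is $F_0^j\bar x+O(\varrho\|\bar x\|)$. As $F_0$ is invertible, its norm is at least $C^{-1}\|\bar x\|$ once $\varrho$ is small enough.

*Step 3: one realization for all schedules.* Fix $x_0\in\mathcal X_c\setminus\{0\}$ with $\mathcal X_{V(x_0)}\subset U$. Consider a deterministic list of interval lengths $(j_1,\dots,j_N)$, with one transmission at the start of each interval. Let $x^{(l)}$ be the state at the end of interval $l$, and let $x^{(0)}=x_0$. Define
$$Y_l=\varepsilon e^{(\ell_0-\delta)j_lh}\,\frac{\|x^{(l-1)}\|}{\|x^{(l)}\|}$$
if all sampled states up to that time lie in $\mathcal X_{V(x_0)}$, and $Y_l=0$ otherwise. In the first case, the predictions also lie in $\mathcal X_{V(x_0)}$, by Step 1.

Suppose that $j_l\ge j_0$, and condition on all random variables except the first one of interval $l$. By (22), the values of that variable for which $Y_l>s$ form a set of diameter at most $C/s$. If $j_l<j_0$, then $Y_l\le C$. In both cases,
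$$\Pr(Y_l>s\mid\text{earlier intervals})\le C/s.$$
By induction, zero denominators have probability zero. Integrating the tail bound shows that the conditional expectation of $\sqrt{Y_l}$ is at most a constant $C_1$. Summing over all lists gives
$$\mathbb E\sum_{N\ge1}\ \sum_{j_1,\dots,j_N\ge1}\ \prod_{l=1}^N\frac{\sqrt{Y_l}}{4C_1j_l^2}\le\sum_{N\ge1}\Big(\frac{\pi^2}{24}\Big)^N<1.$$
Hence there is one realization of the predictor for which no denominator vanishes and
$$\prod_{l=1}^NY_l\le\prod_{l=1}^N16C_1^2j_l^4\qquad\text{for every list.}$$

*Step 4: counting.* For this predictor, take any schedule satisfying (6). Its sampled states stay in $\mathcal X_{V(x_0)}$. Truncate it at $T+h$, where $T\in h\mathbb N$, which gives a list of $N(T)$ intervals.

Choose $\varepsilon_2\ge1$ with $16C_1^2j^4\le\varepsilon_2e^{\delta jh}$ for all $j\ge1$. The product of the $Y_l$ telescopes, so
$$\|x(T+h)\|\ge(\varepsilon/\varepsilon_2)^{N(T)}e^{(\ell_0-2\delta)T}\|x_0\|.$$
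On the other hand, (6) and Step 1 give $\|x(T+h)\|\le Ce^{-\sigma\gamma_0T/2}\|x_0\|$. Taking logarithms and letting $T\to\infty$ yields
$$\underline R(\varepsilon)\ge\frac{\ell_0-2\delta+\sigma\gamma_0/2}{\ln(\varepsilon_2/\varepsilon)}$$
for all small $\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ in the upper and lower bounds proves (17). ∎
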